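\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cspneg}[1]{\ensuremath{\operatorname{CSP}(\overline{#1})}}
\newcommand{\sg}{\mathsf{s}}
\newcommand{\db}{\mathsf{d}}

\title{Tractability of a Single Forbidden CSP Pattern\\ is Undecidable Unless P $=$ NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forbidding a pattern, that is, a partially specified subproblem, defines a class of binary CSP (constraint satisfaction problem) instances. The tractable patterns have been listed in several special cases. We show that, unless P $=$ NP, they cannot be listed in general: they do not form a recursively enumerable set. From an instance of Post's correspondence problem we compute one pattern, with no ordering or other added structure. Its class is NP-complete if the instance has a solution. Otherwise its class is decided by a fixed level of local consistency, whatever the size of the domains. Hence, with no complexity assumption, it is undecidable whether local consistency decides the class defined by a pattern. The main tool is a repair theorem, which also extends a known generalisation of 2SAT to an infinite hierarchy of tractable patterns.
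\end{abstract}

\section{Introduction}

The binary constraint satisfaction problem (CSP) asks whether a value can be chosen for each variable so that every pair of chosen values is permitted. It is NP-complete, and much of its theory is concerned with the restrictions that make it tractable. For restrictions to a finite constraint language the borderline is known, and an algorithm can tell on which side a given language lies~\cite{bulatov,zhuk}. For restrictions on the constraint graph it is also known, under a standard assumption of parameterised complexity~\cite{grohe}.

A third kind of restriction forbids a pattern, as in the broken-triangle property~\cite{btp}. Cooper and Escamocher~\cite{ce} raised the problem of characterising all tractable patterns and solved it for irreducible patterns on two constraints. They found five maximal connected patterns $T_1,\dots,T_5$, of which $T_4$ generalises 2SAT. Cohen et al.~\cite{cccms} classified the patterns that have only incompatibility edges: a connected one is tractable if it occurs in a member of an explicit family $\mathrm{Pivot}(k)$, and is NP-complete otherwise. Later classifications, complete or partial, concern patterns for which arc consistency~\cite{cz} or singleton arc consistency~\cite{cccz} is a decision procedure. Each of these answers is an explicit list. We prove that, unless P $=$ NP, no finite or recursively enumerable list can do the same for all patterns.

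We begin with the definitions, which are equivalent to those of~\cite{ce}; see~\cite[Section~3.1]{ccjz}.

\begin{definition}
A \emph{pattern} consists of a finite set $V$ of variables, a finite set $A_v$ of \emph{points} for each $v\in V$, and a set of edges joining points of distinct variables. Each edge $\{a,b\}$ is either a \emph{compatibility edge}, written $a\sim b$, or an \emph{incompatibility edge}, written $a\not\sim b$. A \emph{binary CSP instance} is a pattern in which any two points of distinct variables are joined by an edge. A \emph{partial solution} is a set of pairwise compatible points of distinct variables. A \emph{solution} is a partial solution with a point in every variable.
\end{definition}

\begin{definition}
A pattern $P$ \emph{occurs} in a pattern $Q$ if its variables can be mapped injectively to variables of $Q$, and the points of each variable to points of its image, so that both kinds of edge are preserved. Several points may have the same image. The set of instances in which $P$ does not occur is denoted by \cspneg{P}. We call $P$ \emph{tractable} if the existence of a solution can be decided in polynomial time on \cspneg{P}.
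\end{definition}

Our main result, Theorem~\ref{thm:main}, turns an instance of Post's correspondence problem into a pattern $P$. If the instance has a solution, then \cspneg{P} is NP-complete, even on domains of size at most three. If it has none, then \cspneg{P} is decided by local consistency on all domains.

Tractability is known to be undecidable, unless P $=$ NP, for problems specified by a first-order sentence that must hold hereditarily~\cite{bgp}. The encoding of computations by local rules is also familiar from Datalog~\cite{gmsv} and from hereditary graph classes~\cite{braunfeld}. Those settings allow many rules to be imposed at once. We have only one pattern, and it must occur in every hard family of instances that we wish to exclude. In particular, it is NP-complete as soon as its incompatibility edges run round a cycle of constraints~\cite{cccms}. Our pattern has all its incompatibility edges along one path. It says only that every long chain of forced changes resembles one of finitely many legal chains, and the instance may be arbitrary elsewhere. We therefore first prove a theorem that solves an instance from information about these chains alone.

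\section{Consistency operations on CSP instances}

We use the following standard form of local consistency~\cite{kv}.

\begin{definition}
An instance is \emph{$K$-consistent} if there is a non-empty family $H$ of partial solutions, each with at most $K$ points, such that
\begin{itemize}
\item every subset of a member of $H$ belongs to $H$;
\item every member of $H$ with fewer than $K$ points extends, within $H$, to any further variable.
\end{itemize}
We say that $K$-consistency \emph{decides} a class if every $K$-consistent instance in the class has a solution.
\end{definition}

An instance with a solution is $K$-consistent for every $K$. For fixed $K$, the largest family $H$ is found in polynomial time by repeatedly deleting partial solutions that violate one of the two conditions. So a class decided by $K$-consistency is tractable.

We never use $H$ to modify the instance, since new incompatibility edges could introduce the forbidden pattern. It serves only to guide the choice of values.

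\section{Ladders}

\begin{definition}
A \emph{ladder} of length $\ell$ consists of distinct variables $v_0,\dots,v_\ell$ and points $a_i,b_i\in A_{v_i}$ such that
\[
a_{i-1}\sim a_i,\qquad b_{i-1}\sim b_i,\qquad b_{i-1}\not\sim a_i\qquad(1\le i\le \ell).
\]
The pattern with exactly these points and edges is denoted by $L_\ell$. The indices $0,\dots,\ell$ are the \emph{positions}, and \emph{step} $i$ leads from position $i-1$ to position $i$. In an instance, step $i$ is \emph{double} if $a_{i-1}\not\sim b_i$, and \emph{single} otherwise.
\end{definition}

Thus changing $v_{i-1}$ from $a_{i-1}$ to $b_{i-1}$ obliges $v_i$ to leave $a_i$. Ladders are akin to the avoiding walks used for list homomorphisms~\cite{hr}, except that they may not repeat a variable.

A \emph{thread} is a sequence of points $c_i,\dots,c_j$ with $c_l\in A_{v_l}$ in which consecutive points are compatible.

\begin{definition}
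A ladder in an instance is \emph{faithful} if the points $b_i$ are pairwise compatible and, whenever $i<j$ and $a_i\not\sim a_j$, there is a thread from $b_i$ to $a_j$.
\end{definition}

\begin{definition}
The point $b_j$ \emph{dominates} $c\in A_{v_j}$ if $y\sim c$ implies $y\sim b_j$ for every point $y$ of a variable other than $v_0,\dots,v_j$. Position $j$ is \emph{tight} if $j\ge1$ and $b_j$ dominates every $c\in A_{v_j}$ with $c\sim b_{j-1}$. Otherwise it is \emph{loose}.
\end{definition}

Whether position $j$ is tight depends only on the part of the ladder up to $j$.

\begin{lemma}\label{lem:dom}
Let $c_i,\dots,c_j$ be a thread with $c_i=b_i$, and with $c_l=b_l$ at each of its loose positions. Then $b_l$ dominates $c_l$ for $i\le l\le j$.
\end{lemma}

\begin{proof}
We use induction on $l$. There is nothing to prove if $c_l=b_l$. Otherwise $l>i$ and $l$ is tight. Since $c_l\sim c_{l-1}$ and $b_{l-1}$ dominates $c_{l-1}$, we have $c_l\sim b_{l-1}$. So $b_l$ dominates $c_l$.
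\end{proof}

\begin{lemma}\label{lem:clean}
In a faithful ladder, if $i<j$ and all positions strictly between $i$ and $j$ are tight, then $a_i\sim a_j$.
\end{lemma}

\begin{proof}
Otherwise there is a thread $c_i,\dots,c_j$ from $b_i$ to $a_j$. By Lemma~\ref{lem:dom}, $b_{j-1}$ dominates $c_{j-1}$. This gives $b_{j-1}\sim a_j$, a contradiction.
\end{proof}

The next proof repairs conflicts in depth-first order, in the manner of Moser's procedure for the local lemma~\cite{moser}. The trace technique of~\cite{cccz} is a related way of extracting patterns from the run of an algorithm. Here the stack may be arbitrarily deep, but only its loose positions have to be remembered.

\begin{theorem}\label{thm:repair}
Suppose that every faithful ladder in an instance $I$ has at most $r$ loose positions. If $I$ is $(r+4)$-consistent, then $I$ has a solution.
\end{theorem}

\begin{proof}
Let $H$ witness $(r+4)$-consistency. Given a partial solution and a further variable $u$, we construct a partial solution on the same variables together with $u$. The theorem follows by induction.

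Give $u$ a value $b_*$ with $\{b_*\}\in H$. A \emph{conflict} is a pair of variables whose current values are incompatible. We keep a stack $u,v_0,\dots,v_\ell$, which initially contains only $u$ (so $\ell=-1$). Each $v_i$ has a previous value $a_i$ and a current value $b_i$. For $-1\le i\le\ell$ put
\[
h_i=\{b_*\}\cup\{b_l : 0\le l\le i,\ l\text{ is loose}\}.
\]
While the stack is non-empty, we do the following. If the top variable is in no conflict, pop it. Otherwise push a variable in conflict with it as $v_{\ell+1}$, record its value as $a_{\ell+1}$, and give it a new value $b_{\ell+1}$ such that $h_\ell\cup\{b_{\ell+1}\}\in H$. We maintain two invariants:
\begin{enumerate}
\item[(i)] the current values on the stack are pairwise compatible, $v_0,\dots,v_\ell$ form a faithful ladder, and $h_\ell\in H$;
\item[(ii)] every conflict involves a variable on the stack.
\end{enumerate}
By (i), the variable to be pushed is not already on the stack. Also $|h_\ell|\le r+1$, so $b_{\ell+1}$ exists.

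\emph{Claim.} Let $y$ be a point of a variable not on the stack, with $h_i\cup\{y\}\in H$. Then $y$ is compatible with $b_*,b_0,\dots,b_i$. If $i\ge0$, there is also a thread from $b_i$ to a point of $v_\ell$ compatible with $y$.

Clearly $y\sim b_*$. Now let $i\ge 0$. Keeping $h_i\cup\{y\}$ fixed, extend it within $H$ to $v_0$ and $v_1$, then drop the value of $v_0$ and extend to $v_2$, and so on. Points of $h_i$ are never dropped. This uses at most $r+4$ points at a time. It produces a thread $c_0,\dots,c_\ell$ of points compatible with $y$, with $c_l=b_l$ at all loose positions $l\le i$, including position $0$. By Lemma~\ref{lem:dom}, $b_l$ dominates $c_l$ for $l\le i$. So $y\sim b_l$ for $l\le i$, and $b_i,c_{i+1},\dots,c_\ell$ is a thread. This proves the claim.

Both operations clearly preserve (ii), and popping preserves (i). Consider a push. By the claim, $b_{\ell+1}$ is compatible with all values on the stack, and $h_{\ell+1}\in H$ because $H$ is closed under subsets. Fix $i$ with $0\le i\le\ell$. There are two cases.
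\begin{itemize}
\item The value $a_{\ell+1}$ was assigned after $v_i$ was pushed. Then $h_i\cup\{a_{\ell+1}\}\in H$, and the claim gives a thread from $b_i$ to $a_{\ell+1}$, as well as $a_{\ell+1}\sim b_i$.
\item Otherwise, just before $v_i$ was pushed, $a_i$ and $a_{\ell+1}$ were the current values of two variables not on the stack. By (ii), $a_i\sim a_{\ell+1}$.
\end{itemize}
For $i=\ell$ the first case is impossible, since $b_\ell\not\sim a_{\ell+1}$. So the longer sequence is a faithful ladder, and (i) is preserved.

While a variable is on the stack, every newly assigned value is compatible with its value. It therefore causes at most $|V|$ pushes before it is popped. The stack has depth at most $|V|$, so the procedure terminates. By (ii), no conflict remains.
\end{proof}

For $k\ge1$, let $T_4^k$ be the pattern obtained from $L_k$ by adding a point $c\in A_{v_k}$, a variable $z$ with one point $y$, and the edges $b_{k-1}\sim c$, $c\sim y$ and $b_k\not\sim y$. The pattern $T_4^3$ is shown below, with incompatibility edges dashed.

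\begin{center}
\begin{tikzpicture}[scale=.9]
\foreach \i in {0,1,2}{
  \draw (2*\i,-0.4) ellipse (0.55 and 1);
  \fill (2*\i,0) circle (1.5pt) node[above]{$b_\i$};
  \fill (2*\i,-0.8) circle (1.5pt) node[below]{$a_\i$};
  \draw (2*\i,0)--(2*\i+2,0) (2*\i,-0.8)--(2*\i+2,-0.8);
  \draw[dashed] (2*\i,0)--(2*\i+2,-0.8);}
\draw (6,0) ellipse (0.6 and 1.45);
\fill (6,0) circle (1.5pt) node[above]{$b_3$};
\fill (6,-0.8) circle (1.5pt) node[below]{$a_3$};
\fill (6,0.8) circle (1.5pt) node[above]{$c$};
\draw (8,0.4) circle (0.55);
\fill (8,0.4) circle (1.5pt) node[above]{$y$};
\draw (4,0)--(6,0.8)--(8,0.4);
\draw[dashed] (6,0)--(8,0.4);
\end{tikzpicture}
\end{center}

Apart from the dangling point $a_0$, the pattern $T_4^1$ is the pattern $T_4$ of~\cite{ce}. Since $T_4^k$ occurs in $T_4^{k+1}$, the corresponding classes form an increasing hierarchy.

\begin{corollary}\label{cor:t4}
For every $k\ge1$, \cspneg{T_4^k} is decided by $(k+4)$-consistency. In particular, $T_4^k$ and $L_k$ are tractable.
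\end{corollary}

\begin{proof}
A loose position $j\ge k$ in a ladder gives an occurrence of $T_4^k$. So Theorem~\ref{thm:repair} applies with $r=k$.
\end{proof}

\section{Labelled paths}

In this section we express Post's correspondence problem by local rules on the simple paths of a directed graph. Patterns play no part until the next section.

An instance of the problem consists of disjoint finite alphabets $\Sigma,\Delta$ and two morphisms $g_L,g_R:\Sigma^+\to\Delta^+$. A solution is a word $w\in\Sigma^+$ with $g_L(w)=g_R(w)$. The existence of a solution is undecidable~\cite{post}, so the instances without one are not recursively enumerable. By doubling letters we may assume that all images have length at least two. We add two end markers $\$$ and $\diamond$, with $g_L(\$)=g_R(\$)=\diamond\diamond$. Put
\[
n=2+\max_{\sigma,i}|g_\sigma(i)|,\qquad N=24n,\qquad D=100n,
\]
where $\sigma\in\{L,R\}$ and $i\in\Sigma\cup\{\$\}$.

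The set $\Lambda$ of \emph{labels} consists of $\#$ and, for each \emph{side} $\sigma\in\{L,R\}$, the following:
\begin{itemize}
\item $(\sigma,i,0)$ for $i\in\Sigma\cup\{\$\}$, which has the \emph{sort} ``index'' and the \emph{symbol} $i$;
\item $(\sigma,i,p)$ for $1\le p\le|g_\sigma(i)|$, which has the sort ``letter'' and whose symbol is the $p$th letter of $g_\sigma(i)$;
\item the \emph{pads} $(\sigma,q)$ for $1\le q\le D$.
\end{itemize}
Pads and $\#$ have neither sort nor symbol. The pads $(L,q)$ with $q>80n$ are called \emph{gates}.

The \emph{track} of a word $i_1\cdots i_r\in\Sigma^+$ on side $\sigma$ is the following sequence of labels. It begins with $\#$. It continues with $(\sigma,i,0),\dots,(\sigma,i,|g_\sigma(i)|)$ for $i=i_1,\dots,i_r,\$$ in turn. It ends with $(\sigma,1),\dots,(\sigma,D)$.

A pair of labels $\lambda\mu$ is \emph{outward} if it is a factor (a contiguous subword) of some track. It is \emph{inward} if $\mu\lambda$ is outward. It is a \emph{jump} if $\lambda$ is on side $R$, $\mu$ is on side $L$, and they have the same symbol. The three cases are mutually exclusive.

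A \emph{hook} is a word $\lambda_p\cdots\lambda_j\lambda_{j+1}\cdots\lambda_q$, with $p<j$ and $j+1<q$, such that
\begin{itemize}
\item $\lambda_j\lambda_{j+1}$ is a jump;
\item the pairs before the jump are all outward and those after it are all inward, or vice versa;
\item the labels that are $\#$ or have the sort of $\lambda_j$ are exactly $\lambda_p,\lambda_j,\lambda_{j+1},\lambda_q$.
\end{itemize}
A hook has at most $n$ labels on each side of its jump.

\begin{definition}
A word of labels is \emph{admissible} if it satisfies the following conditions.
\begin{enumerate}
\item[(A1)] Any two consecutive labels form an outward pair, an inward pair or a jump.
\item[(A2)] An outward pair is never directly followed by an inward pair. An inward pair is directly followed by an outward pair only when the word passes through $\#$ from one side to the other.
\item[(A3)] The two ends of every hook in the word have the same symbol. In particular, neither is $\#$.
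\end{enumerate}
\end{definition}

A word is admissible if and only if all its factors of length at most $2n$ are admissible.

\begin{definition}
The \emph{detour} of an admissible word $\lambda_1\cdots\lambda_{2n}$ is the sequence of indices given by the first of the following cases that applies.
\begin{enumerate}
\item[(D1)] If $\lambda_{n-2}\cdots\lambda_{n+2}$ has the form $(L,i,1)(L,i,0)\,\#\,(R,j,0)(R,j,1)$, it is
\[
n,\ n+1,\ n,\ n+1,\ n-1,\ n,\ n+1,\ n+2,\ n-2,\ n-1,\ n,\ n+1.
\]
\item[(D2)] If $\lambda_n\lambda_{n+1}$ is inward or outward, it is $n,n+1,n,n+1$.
\item[(D3)] If $\lambda_n\lambda_{n+1}$ is the jump of a hook $\lambda_p\cdots\lambda_q$, it is $n,n-1,\dots,p,q,q-1,\dots,n+1$.
\item[(D4)] Otherwise it is $n,n+1$.
\end{enumerate}
A simple path $Z_1,\dots,Z_{2n}$ in a vertex-labelled digraph is \emph{good} if its labels form an admissible word and $Z_i\to Z_j$ is an arc whenever $j$ directly follows $i$ in the detour of this word. The digraph is \emph{closed} if, in every simple path with $2N$ vertices, the middle $2n$ vertices form a good path.
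\end{definition}

Informally, (D1) and (D2) reverse inward and outward arcs, (D1) supplies the first jump of each sort, and (D3) derives each jump from a neighbouring one.

For a solution $w$, let $G_w$ be the following digraph. Glue the two tracks of $w$ at $\#$ to form a path, and join consecutive vertices in both directions. Then, for each sort and each $t$, add an arc from the $t$th vertex of that sort on side $R$ to the $t$th on side $L$, counting from $\#$. The two ends of such an arc have the same symbol, because $w$ is a solution.

\begin{lemma}\label{lem:model}
Every simple path in $G_w$ has an admissible word of labels, and is good if it has $2n$ vertices.
\end{lemma}

\begin{proof}
Condition (A1) is clear, and a violation of (A2) would repeat a vertex. Suppose that the jump of a hook joins the $t$th vertices of some sort. If the pairs before it are inward, the ends of the hook are the $(t+1)$th vertices of that sort. If they are outward, then $t\ge2$, since $\#$ cannot be repeated, and the ends are the $(t-1)$th vertices. In both cases the ends have the same symbol and are joined by an arc. The remaining arcs required by a detour are arcs along the tracks or the first jumps of the two sorts.
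\end{proof}

\begin{lemma}\label{lem:shape}
Let an admissible word begin with a pad $(L,q)$ and end with $(R,D)$. Then it has no outward pair ending on side $L$. It begins with $(L,q),\dots,(L,1)$, ends with $(R,1),\dots,(R,D)$, and contains no other pad.
\end{lemma}

\begin{proof}
An outward pair ending on side $L$ can be followed neither by an inward pair nor by a jump, so the word would never leave side $L$. Hence there is no such pair, and a pad on side $L$ can only be preceded by the next higher pad. The pads on side $R$ are first entered by an outward pair ending in $(R,1)$, after which all pairs are outward.
\end{proof}

\begin{lemma}\label{lem:sound}
Suppose that a closed digraph has a simple path whose labels begin with $(L,60n),\dots,(L,1)$ and end with $(R,1),\dots,(R,D)$. Then the correspondence problem has a solution.
\end{lemma}

\begin{proof}
Let $Q$ be a shortest such path. Each factor of length $2n$ of its word either lies within one of the two runs of pads or is the middle of a subpath with $2N$ vertices. So the word is admissible. By Lemma~\ref{lem:shape} and (A2), $Q$ moves inward to $\#$ and then outward on side $R$.

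Suppose that $Q$ contains a jump, and take the first one. It is preceded by outward pairs back to $\#$. By Lemma~\ref{lem:shape}, it is followed by inward pairs up to another $\#$. So it is the jump of a hook. By (D3), an arc joins the two ends of this hook, and this shortens $Q$. Hence $Q$ has no jump. Read outward from $\#$, its two halves are the tracks of two words $w_L,w_R\in\Sigma^+$.

By (D1) and (D2), every arc of $Q$ between the vertices $(L,30n)$ and $(R,30n)$ is also present in the opposite direction. Let $Y\to X$ be an arc of the digraph, where $Y$ and $X$ are vertices of $Q$ of the same sort on sides $R$ and $L$ respectively. Consider the simple path that goes inward from $(R,30n)$ to $Y$, then to $X$, and then outward to $(L,30n)$. It has at least $N$ vertices on each side of the arc $Y\to X$. By (A1), $Y$ and $X$ have the same symbol. If both have a next vertex of their sort further out, then by (D3) these two vertices are also joined by an arc.

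By (D1), the first vertices of each sort are joined by an arc. So by induction one of $w_L\$$ and $w_R\$$ is a prefix of the other, and the same holds for $g_L(w_L)\diamond\diamond$ and $g_R(w_R)\diamond\diamond$. Because of the end markers, $w_L=w_R$ and $g_L(w_L)=g_R(w_R)$.
\end{proof}

\section{Arbitrary patterns}

We now write labels on ladders, using the letters $\sg$ and $\db$ for single and double steps. Put
\[
\rho=|\Lambda|+2,\qquad m=24\rho n,\qquad k=2m,
\]
and give the labels $\lambda$ distinct numbers $\nu_\lambda\in\{\rho+2,\dots,2\rho-1\}$.

A \emph{signed word} is a word over the labels $\lambda^+$ and $\lambda^-$, for $\lambda\in\Lambda$. It is \emph{admissible} if it consists of an admissible word with sign $+$, followed by the reverse of an admissible word with sign $-$. Either part may be empty; if neither is, they must meet in $(R,D)^+(R,D)^-$. This too is a condition on factors of length at most $2n$. Two admissible signed words have names:
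\[
\text{the \emph{opening word} }(L,D)^+\cdots(L,80n+1)^+,\qquad
\text{the \emph{closing word} }(L,80n+1)^-\cdots(L,D)^-.
\]

The \emph{codes} of $\lambda^+$ and $\lambda^-$ are, respectively,
\[
\sg\db^{\rho-1}\ \sg\db^{\nu_\lambda-1}\ \sg\db^{\rho}\qquad\text{and}\qquad \sg\db^{\rho}\ \sg\db^{\nu_\lambda-1}\ \sg\db^{\rho-1}.
\]
Their lengths lie between $3\rho$ and $4\rho$. The code of a signed word is the concatenation of the codes of its labels, followed by one more $\sg$. In such a code, every maximal run of $\db$'s has length between $\rho-1$ and $2\rho-2$.

A \emph{cell} of a word over $\{\sg,\db\}$ is an occurrence of the code of a signed label that is followed by $\sg$. If the code occupies the indices $p,\dots,q$, then $p$ is the \emph{entry} of the cell and $q$ is its \emph{exit}. The only cells in the code of a signed word are the evident ones, since a run of more than $\rho$ letters $\db$ is the middle of one of them. The cells of a ladder are those of its sequence of steps, and we regard a cell as occupying the positions $p,\dots,q$.

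A \emph{route} is a sequence of positions, and two consecutive terms form a \emph{move}. A \emph{walk} along a route is a sequence of points of the corresponding variables in which consecutive points are compatible. Given a word $\tau$ over $\{\sg,\db\}$, let $W(p,q)$ be the route $p,p+1,\dots,q$, with each move $i-1,i$ for which $\tau_i=\db$ replaced by $i-1,i,i-1,i$. Every thread gives a walk along this route.

Suppose that $\tau_1\cdots\tau_k$ is a factor of the code of an admissible signed word. We define a second route $W^*$. Let $Z_1,\dots,Z_{2n}$ be the consecutive cells of $\tau$ such that $Z_{n+1}$ is the first cell with entry greater than $3m/2$. They lie between $m+3\rho$ and $k-3\rho$. If one of them has sign $-$, put $W^*=W(0,k)$. Otherwise take $W(0,k)$ and replace the move from the exit of $Z_n$ to the entry of $Z_{n+1}$ as follows. For each two consecutive indices $i,j$ of the detour of the labels of $Z_1,\dots,Z_{2n}$, move from the exit of $Z_i$ to the entry of $Z_j$. Then, except after the last such move, go forward through $Z_j$ to its exit.

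\begin{definition}
A \emph{test} is specified by one of the three kinds below, a word $\tau$ called its \emph{template}, and an index $x$ with $m<x<m+2\rho$ and $\tau_x=\sg$. It looks for a \emph{configuration} of points on a ladder of length $k$ and one further variable $z$.
\begin{itemize}
\item \emph{Closing test.} The template $\tau_1\cdots\tau_x$ is a factor of the code of the closing word. The configuration is a walk along $W(0,x)$ from $b_0$ to a point that is incompatible with some point of $v_{x-1}$.
\item \emph{Opening test.} The template $\tau_x\cdots\tau_k$ is a factor of the code of the opening word. The configuration consists of a walk along $W(x-1,k)$, from a point that is incompatible with some point of $v_x$ to a point $c$, and a point $y\in A_z$ with $y\sim c$ and $y\not\sim b_k$.
\item \emph{General test.} The template $\tau_1\cdots\tau_k$ is a factor of the code of an admissible signed word. The configuration is that of an opening test, except that $y\not\sim b_k$ is replaced by $y\not\sim c'$, where $c'$ is the last point of a walk from $b_0$ along $W^*$.
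\end{itemize}
A test \emph{passes} if its configuration is absent.
\end{definition}

There are finitely many tests, and they can be computed from $g_L$ and $g_R$. Let $P$ be the pattern on the variables $v_0,\dots,v_k,z$ obtained from $L_k$ by adding the configurations of all the tests. Each configuration uses fresh points, apart from the named points $b_0$ and $b_k$. By construction,
\begin{equation}\label{eq:meaning}
I\in\cspneg{P}\iff
\begin{array}{l}\text{for every ladder of length $k$ in $I$ and every}\\ \text{variable $z$ outside it, some test passes.}\end{array}
\end{equation}

\begin{theorem}\label{thm:main}
From an instance of Post's correspondence problem one can compute a pattern $P$, all of whose incompatibility edges join consecutive variables of a path, with the following properties.
\begin{enumerate}
\item If the instance has a solution, then \cspneg{P} is NP-complete, even when restricted to domains of size at most three. Moreover, \cspneg{P} is not decided by $K$-consistency for any $K$.
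\item If the instance has no solution, then \cspneg{P} is decided by $K$-consistency, where $K$ is five times the number of variables of $P$. In particular, $P$ is tractable.
\end{enumerate}
\end{theorem}

We take the pattern $P$ just defined, whose path is $v_0,\dots,v_k,z$, and prove the two parts in turn.

\paragraph{Proof of intractability:}
Let $w$ be a solution and let $J$ be any binary CSP instance. We build an instance $I_J$.

The variables of $J$ are kept with their points, and are called \emph{centres}. For each point $p$ of $J$ we take a copy of $G_w$, called the \emph{leg} of $p$. Each vertex of a leg, with label $\lambda$, is replaced by three successive \emph{blocks} of $\rho$, $\nu_\lambda$ and $\rho+1$ Boolean variables. The first of these variables is the entry of the vertex and the last is its exit. The only non-trivial constraints are the following.
\begin{itemize}
\item Consecutive variables of a block are equal.
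\item Within a vertex, the last variable of a block implies the first variable of the next block.
\item For each arc $Z\to Z'$ of a leg, the exit of $Z$ implies the entry of $Z'$.
\item The point $p$ is incompatible with the value $0$ at the entry of $(L,D)$ in its leg.
\item If $p\not\sim q$ in $J$, then the exits of $(R,D)$ in the legs of $p$ and $q$ are not both $1$.
\end{itemize}
Choosing $p$ forces its whole leg to be $1$, and the legs of the points not chosen can be set to $0$. So $I_J$ has a solution if and only if $J$ has one. The construction takes polynomial time, since $w$ is fixed.

\begin{lemma}\label{lem:hard}
$I_J\in\cspneg{P}$.
\end{lemma}

\begin{proof}
Consider a ladder of length $k$ in $I_J$ and any further variable $z$. At a Boolean position, $(a_i,b_i)$ is either $(0,1)$, which we call \emph{rising}, or $(1,0)$, which we call \emph{falling}. The double steps are exactly the equality constraints, and they preserve rising and falling. The constraint of a single step has just one incompatibility edge. A single step does one of the following:
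\begin{itemize}
\item it follows an implication forwards between rising positions, or backwards between falling positions;
\item it leads from a rising exit of $(R,D)$ to a falling exit of $(R,D)$ in another leg;
\item it leads from a centre to a rising entry of $(L,D)$, or from a falling entry of $(L,D)$ to a centre.
\end{itemize}
A ladder cannot repeat a variable. So it crosses blocks and vertices completely, forwards when rising and backwards when falling, except possibly at its two ends. In particular, there is a single step $x$ with $m<x<m+2\rho$.

After a centre, the ladder can only go inward along the pads. Symmetrically, before a centre it can only have come outward along them. The $20n$ gates have more than $k$ variables in all. We can therefore choose a test, with index $x$, whose template agrees with the ladder.
\begin{itemize}
\item If there is a centre at a position at least $x$, then steps $1,\dots,x$ form a closing template.
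\item If there is a centre at a position less than $x$, then steps $x,\dots,k$ form an opening template.
\item If there is no centre, the ladder has a rising part followed by a falling part, either of which may be empty. Only the first and last vertices visited can be incomplete, and more than $2n$ vertices are visited. So any $2n$ or fewer consecutive vertices of one part form a simple path in $G_w$, read backwards in the falling part. By Lemma~\ref{lem:model}, steps $1,\dots,k$ form a general template.
\end{itemize}

Every move $p,q$ of the routes of this test satisfies $b_p\not\sim a_q$. For the moves of a detour this follows from Lemma~\ref{lem:model}. Hence a walk that starts at a point $b_p$ uses the points $b_q$ at all subsequent Boolean positions. Also, $b_{x-1}\not\sim a_x$ is the only incompatibility edge between $v_{x-1}$ and $v_x$.

In the closing test, the walk would have to end with $b_{x-1}$ followed by $a_x$, which is impossible. In the other two tests, the walk along $W(x-1,k)$ must start at $b_{x-1}$, so $c=b_k$. In the general test we also have $c'=b_k$. No point $y$ is both compatible and incompatible with $b_k$. So the test passes, and \eqref{eq:meaning} gives the result.
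\end{proof}

Letting $J$ range over instances of 3-colouring, which is NP-complete~\cite{gjs}, proves NP-completeness on domains of size at most three.

Now let $J$ require $K+1$ variables to take distinct values from a set of size $K$. Then $I_J$ has no solution. Each variable of $I_J$ belongs to one centre, and a value $p$ of that centre induces values on all its legs: $1$ on the leg of $p$ and $0$ on the others. Consider the assignments to at most $K$ variables of $I_J$ that are induced by giving distinct values to their centres. They form a family witnessing that $I_J$ is $K$-consistent. This completes the proof of part~1. \qed

\paragraph{Proof of tractability:}
Let $I\in\cspneg{P}$ and consider a faithful ladder of length $\ell$ in $I$. A \emph{midpoint} is an integer $t$ with $m\le t<\ell-m$. Its \emph{window} is the ladder on positions $t-m,\dots,t+m$, which we renumber $0,\dots,k$ when applying a test. Unless stated otherwise, tests at $t$ use $z=v_{t+m+1}$. By \eqref{eq:meaning}, some test passes at every midpoint. We call $t$ \emph{closing} if a closing test passes; this does not depend on $z$.

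\begin{lemma}\label{lem:tests}
Let $t$ be a midpoint.
\begin{enumerate}
\item If $t$ is not closing, then position $t+m$ is tight.
\item If a test passes at $t$, then step $x$ of the window is single, and $b_p\not\sim a_q$ for every move $p,q$ of its route $W(0,x)$ or $W(x-1,k)$.
\item If a general test passes at $t$ and step $t+m+1$ is double, then $b_p\not\sim a_q$ for every move $p,q$ of $W^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the numbering of the window. The points $b_i$ are pairwise compatible, so they form a walk along any of our routes. In particular, $c'=b_k$ is always available.

(1) If position $k$ is loose in the whole ladder, there are $c\in A_{v_k}$ and a point $y$ outside the window with $b_{k-1}\sim c$, $y\sim c$ and $y\not\sim b_k$. Let $z$ be the variable of $y$. Follow the points $b_i$ along $W(x-1,k)$, but use $c$ as the last point. This gives the configuration of every opening test and every general test. By \eqref{eq:meaning}, a closing test passes.

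(2) Suppose that $b_p\sim a_q$ for some move. Then there is a walk that follows the $b_i$ up to this move and the $a_i$ after it. In a closing test it ends at $a_x$, which is incompatible with $b_{x-1}$. In the other tests it goes from $b_{x-1}$ to $c=a_k$, and we take $y=a_{k+1}$. Either way the configuration is present.

Suppose next that step $x$ is double. In a closing test we use the walk along the $b_i$, since $b_x\not\sim a_{x-1}$. In the other tests we use the walk along the $a_i$, again with $y=a_{k+1}$. Once more the configuration is present.

(3) We first show that $a_{x-1},\dots,a_k$ are pairwise compatible. If $a_i\not\sim a_j$ with $x-1\le i<j\le k$, faithfulness gives a thread from $b_i$ to $a_j$. This extends to a thread from $b_{x-1}$ to $a_k$, which yields the configuration as in (2).

Every move of $W^*$ joins either consecutive positions or two positions between $x-1$ and $k$. So the $a_i$ also form a walk along $W^*$. If $b_p\sim a_q$ for some move, there is therefore a walk along $W^*$ from $b_0$ to $c'=a_k$. Take $c=b_k$ and $y=b_{k+1}$. Since the next step is double, $y\not\sim c'$, and the configuration is present.
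\end{proof}

The backward moves of the routes show that the steps which are double in the template are double in the ladder. To obtain the converse, we use the single step $x$ that every test provides.

Call a midpoint \emph{inner} if $2m\le t\le\ell-2m$. Its \emph{past} is the sequence of steps $t-m+3\rho,\dots,t-3\rho$, and its \emph{future} is the sequence of steps $t+3\rho,\dots,t+m-3\rho$.

\begin{lemma}\label{lem:exact}
Among steps $m+1,\dots,\ell-m$, any $2\rho-1$ consecutive steps include a single one. Moreover, the following hold for every inner midpoint $t$.
\begin{enumerate}
\item If $t$ is closing, its past is a factor of the code of the closing word.
\item If $t$ is not closing, its future is a factor of the code of an admissible signed word. If an opening test passes at $t$, its future is a factor of the code of the opening word.
\item If a general test passes at $t$ and step $t+m+1$ is double, then the window agrees with the template on steps $3\rho,\dots,k-3\rho$.
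\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tests}(2), for each midpoint $t$ one of the steps $t+1,\dots,t+2\rho-1$ is single. This is the first statement.

In each of the three cases, Lemma~\ref{lem:tests} gives a range of steps on which every letter $\db$ of the template is a double step. The ranges are $1,\dots,x$, then $x,\dots,k$, and then $1,\dots,k$. Consider a letter $\sg$ of the template with at least $\rho-1$ letters of the range on each side. Those $2\rho-2$ letters are all $\db$. If the step were double, there would be $2\rho-1$ consecutive double steps. So it is single.
\end{proof}

\begin{lemma}\label{lem:closed}
Consider a set of disjoint cells of the ladder, all with sign $+$ and none labelled by a gate. Suppose that the points $a_i$ at their positions are pairwise compatible. Let $\Gamma$ be the digraph on these cells with an arc $Z\to Z'$ whenever $b_p\not\sim a_q$, where $p$ is the exit of $Z$ and $q$ is the entry of $Z'$. Then $\Gamma$ is closed.
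\end{lemma}

\begin{proof}
Take a simple path of $\Gamma$ with $2N$ vertices and concatenate its cells. The result is a new ladder in which both the $a_i$ and the $b_i$ are pairwise compatible. It is therefore faithful, and Lemmas~\ref{lem:tests} and~\ref{lem:exact} apply to it.

Let $s$ be the entry of its $(N+1)$th cell. Since $3\rho N=3m$, both $s-m/2-1$ and $s-m/2-2$ are inner midpoints. No two consecutive steps are single, so for one of these midpoints $t$, step $t+m+1$ is double. Within the window of $t$, each step between two cells is single, since otherwise there would be $2\rho$ consecutive double steps. So the cells of the window are cells of the path.

None of these cells is labelled by a gate. By Lemma~\ref{lem:exact}, the test that passes at $t$ is therefore a general test, and the window agrees with its template on steps $3\rho,\dots,k-3\rho$. In the numbering of the window, $s$ is $3m/2+1$ or $3m/2+2$. So the cells $Z_1,\dots,Z_{2n}$ used to define $W^*$ are the middle $2n$ vertices of the path. Their labels form an admissible word, and Lemma~\ref{lem:tests}(3) supplies the arcs of its detour.
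\end{proof}

\begin{lemma}\label{lem:two}
If there are closing midpoints $t_0,t_1$ with $3m\le t_0$ and $t_0+5m\le t_1\le\ell-2m$, then the correspondence problem has a solution.
\end{lemma}

\begin{proof}
We first find an opening test that passes soon after $t_0$. The past of $t_0$ contains two consecutive gate cells $(L,q-1)^-(L,q)^-$. Extend this sequence to the right for as long as the next cell carries the next higher gate with sign $-$. Let $e$ be the exit of the last cell obtained. Then $t_0-m\le e<t_0+4m$.

Let $e+10\rho\le t\le e+m-20\rho$. Then $t$ is inner, and its past contains the last two cells of the sequence and the following $7\rho$ steps. By (A1) and (A2), the only label that can follow $(L,q-1)^-(L,q)^-$ in an admissible signed word is $(L,q+1)^-$. By the choice of $e$, the past of $t$ is therefore not a factor of the code of an admissible signed word. By Lemma~\ref{lem:exact}, $t$ is not closing, and no general test passes at $t$ if step $t+m+1$ is double.

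Steps $e+10\rho+m+1$ and $e+10\rho+m+2$ lie in the future of the non-closing midpoint $e+20\rho$, so one of them is double. Hence an opening test passes at some $t_2\in\{e+10\rho,\,e+10\rho+1\}$.

Let $t_3$ be the first closing midpoint after $t_2$. Then $e+m-20\rho<t_3\le t_1$, so $t_3-t_2>14\rho$. For $t_2\le t<t_3$, the future of $t$ is a factor of the code of an admissible signed word. These futures cover steps $t_2+3\rho,\dots,t_3-1+m-3\rho$, and any $m-6\rho$ consecutive steps of this range lie in one of them. Since $m-6\rho>8\rho n$, the cells in this range are consecutive and their labels form an admissible signed word $U$.

The word $U$ begins with a gate of sign $+$, because the future of $t_2$ is a factor of the code of the opening word. It also contains a cell of sign $-$ in the past of $t_3$. So its part with sign $+$ ends with $(R,D)$, before position $t_3$. Lemma~\ref{lem:shape} applies to this part. Let $Q$ be its sequence of cells from $(L,60n)$ onwards. Then $Q$ begins with $(L,60n),\dots,(L,1)$, ends with $(R,1),\dots,(R,D)$, and contains no gate.

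All cells in the future of $t_2$ are gates, so $Q$ starts after position $t_2+m$. By Lemma~\ref{lem:tests}(1), the positions $t_2+m,\dots,t_3+m-1$ are tight, and these include all positions of $Q$. By Lemma~\ref{lem:clean}, the points $a_i$ on $Q$ are pairwise compatible. By Lemma~\ref{lem:closed}, the digraph $\Gamma$ on the cells of $Q$ is closed. Since $Q$ is a simple path in $\Gamma$, Lemma~\ref{lem:sound} gives a solution.
\end{proof}

Suppose now that the correspondence problem has no solution. Apart from the first $4m$ and the last $m$ positions, every loose position of the ladder has the form $t+m$, where $t$ is a closing midpoint with $3m\le t\le\ell-2m$. By Lemma~\ref{lem:two}, there are at most $5m$ such midpoints. So every faithful ladder in $I$ has at most $10m$ loose positions. By Theorem~\ref{thm:repair}, $(10m+4)$-consistency decides \cspneg{P}. Since $P$ has $2m+2$ variables, this completes the proof of Theorem~\ref{thm:main}. \qed

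\begin{corollary}\label{cor:undec}
\begin{enumerate}
\item The set of patterns $P$ such that some level of consistency decides \cspneg{P} is not recursively enumerable.
\item If $\mathrm{P}\ne\mathrm{NP}$, the set of tractable patterns is not recursively enumerable. The same holds if instances are restricted to domains of size at most $d$, for any fixed $d\ge3$.
\item If $\mathrm{P}\ne\mathrm{NP}$, there is no recursively enumerable set $\mathcal T$ such that a pattern is tractable exactly when it is reducible, in the sense of~\cite{ce}, to a member of $\mathcal T$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, an enumeration in (1) or (2) would enumerate the instances of the correspondence problem that have no solution. A reduction in the sense of~\cite{ce} is a finite sequence of extensions, mergings and eliminations of dangling points. The patterns reducible to a member of $\mathcal T$ can therefore be enumerated, and (3) follows from (2).
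\end{proof}

The bound $d\ge3$ is best possible, since instances with domains of size two are instances of 2SAT.

\section{Conclusion}

Unless P $=$ NP, the known classifications of tractable patterns have no effective extension to all patterns, even to those whose incompatibility edges lie along a path. We have not settled whether every pattern is either tractable or NP-complete. We have shown that such a dichotomy, if it holds, has no decidable criterion.

Our patterns contain mergeable points, and they have compatibility edges between variables that share no incompatibility edge. An effective classification therefore remains possible for unmergeable patterns, and for the monotone patterns of~\cite{cccz}. Corollary~\ref{cor:t4} suggests that Theorem~\ref{thm:repair} will be useful in both cases.

\end{document}
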